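# Adaptive Minimax Regression over Symmetric Convex Bodies in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random design linear regression with $N$ observations and a coefficient vector in a convex body $K\subseteq\mathbb R^p$ that is invariant under permutations and sign changes. We prove an oracle inequality for a one-pass estimator that runs in time $O(Np\log(ep))$. It implies the sparse convexification bound of Neykov (2026) without the logarithmic factors, gives fast rates where that bound gives slow ones, and replaces sub-Gaussian tails by two moments and a small-ball condition. The estimator does not use the noise level and uses $K$ only through one number. For $N\le p/2$ it is minimax up to a constant for every such $K$, every admissible design and every noise level, including zero. If the covariance and noise level are known and the design has four moments, one further step yields a single estimator that is minimax, over this class of designs, for every symmetric norm loss.

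## 1 Introduction

Suppose that we observe
$$Y=X\beta+\xi,$$
where $X\in\mathbb R^{N\times p}$ is random and $p$ may far exceed $N$. The minimax theory of this model is well developed for particular parameter sets. Rates over $\ell_q$ balls go back to [10] in the sequence model and to [22] in regression. Over $s$-sparse vectors, SLOPE [4] and its square-root version attain the rate $\sigma^2s\log(ep/s)/N$ adaptively [23, 2, 7].

Neykov [20] studied the general case in which $\beta$ lies in the unit ball $K$ of an arbitrary symmetric norm. Let $K^{(s)}$ be the convex hull of the $s$-sparse points of $K$, let $w_s$ be its Gaussian width, and put $\ell_s=\log(e+s)$. For sub-Gaussian data, Theorem 2.6 of [20] bounds the squared Euclidean risk of a penalized least-squares estimator by a multiple of
$$\min_{s}\Big\{\operatorname{dist}^2(\beta,K^{(s)})+\sigma w_s\Big(\sqrt{\frac{\ell_s}{N}}+\frac{\ell_s}{N}\Big)+\frac{w_s^2\ell_s}{N}\Big\}.\tag{1.1}$$
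That estimator needs $\sigma$ and solves convex programs through an oracle for $K$. It is shown to be minimax over $K^{(s)}$ within a factor $\log^2(ep)\sqrt{\ell_s}$, in a restricted range of $N$ and $\sigma$. The companion paper [19] is within a factor $\log(2p)$ of minimax when $N\gtrsim p$, $\sigma\asymp1$ and $K$ has bounded diameter.

We remove these logarithmic losses. Write $\beta^*$ for the decreasing rearrangement of $(|\beta_j|)$, and set
$$\gamma_j=\sqrt{\log(ep/j)},\qquad \phi(j)=j\gamma_j^2,\qquad M=1/\|e_1\|_K .$$
Our main result, Theorem 2.2, is the oracle inequality
$$\mathbb E\|\widehat\beta-\beta\|_2^2\lesssim\sum_{j=1}^p\min\Big\{\beta_j^{*2},\frac{\sigma^2\gamma_j^2}{N}\Big\}+\sum_{j=1}^p\beta_j^{*2}e^{-c\sqrt{N/\phi(j)}}+\min\Big\{M^2,\frac{\sigma^2}{N}\Big\}.\tag{1.2}$$
The right side is at most a multiple of (1.1) with $\ell_s$ replaced by $1$, and it can be much smaller. For example, let $K=B_2^p$ and $\sigma=1$, and let $\beta$ be $s$-sparse with $\phi(s)\le N$. Then (1.2) is $O(\phi(s)/N)$, while the $s$-th term of (1.1) is at least of order $\sqrt{\ell_s\phi(s)/N}$.

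We also determine the minimax rate. For a symmetric loss norm $\|\cdot\|$, define
$$t_K(n)=\sup_{\beta\in K}\Big(\sum_{j:\phi(j)>n}\beta_j^{*2}\Big)^{1/2},\qquad \tau_K=\frac{\sigma+t_K(N)}{\sqrt N},\qquad \omega(\tau)=\sup_{\beta\in K}\|\beta^*\wedge\tau\gamma\|.\tag{1.3}$$
For $N\le p/2$ and all $\sigma\ge0$, the rate is $\omega(\tau_K)$. Thus the coordinates that $N$ observations cannot resolve act as additional noise of size $t_K(N)$. For Euclidean loss this holds design by design, and $\widehat\beta$ attains the rate (Theorem 3.6). For general losses the rate is attained by one estimator that does not depend on the loss, and the standard Gaussian design is least favorable up to a constant (Theorem 3.8).

Several ingredients have precedents. Our estimator takes proximal gradient steps for Huber's loss [14] on growing batches. Multistage stochastic methods for sparse problems appear in [1], and robust gradients are combined with thresholding in [16, 24]. Euclidean error bounds in terms of the Euclidean tail of $\beta$ are known in compressed sensing as instance optimality in probability [6]. The functional $t_K$ is a variant of the one in the Edmunds–Netrusov entropy theorem [12], which also underlies [19, 20]. An effective noise level inflated by the estimation error is familiar from approximate message passing [11]. Our lower bounds superpose signals at geometric scales, an idea from [9]. Sharp noiseless bounds for $\ell_q$ balls in $\ell_u$ loss, $2\le q<u$, were recently obtained by Kunsch and Wnuk [15].

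Section 2 defines the estimator and proves (1.2). Section 3 treats minimax optimality, and Section 4 lists what remains open. Three lemmas are proved in the appendix.

### 1.1 Definitions and Notation

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its unit ball is then a *symmetric body*, and $\|\cdot\|_K$ denotes the norm with unit ball $K$. Symmetric norms are monotone in the absolute values of the coordinates. Minima and inequalities between vectors are coordinatewise, and $[x]_a$ is $x$ with every coordinate clipped to $[-a,a]$. We write $I(\cdot\,;\cdot)$ for mutual information.

We often use $(x+y)^*_{i+j-1}\le x_i^*+y_j^*$. The function $\phi$ is increasing, and $j\le\phi(j)\le\phi(p)=p$. For $i\le j$,
$$\sum_{k\le j}\gamma_k^2\le2\phi(j),\qquad \gamma_i^2\le2\sqrt{j/i}\,\gamma_j^2,\qquad \frac ji\le4\Big(\frac{\phi(j)}{\phi(i)}\Big)^2 .\tag{1.4}$$
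The first bound follows from $j!\ge(j/e)^j$, the second from $1+\log x\le2\sqrt x$, and the third from the second.

The constants $c,C>0$ may change from line to line. They depend only on the design parameters $\kappa$ and, in Theorem 3.8, $L$.

## 2 High-Dimensional Regression

**Assumption 2.1.** The rows $X_i$ are independent and centered. For a known $\kappa\in(0,1]$ and all $u\in\mathbb R^p$,
$$\mathbb E\langle X_i,u\rangle^2\le\|u\|_2^2,\qquad \mathbb E|\langle X_i,u\rangle|\ge\kappa\|u\|_2 .$$
The noise $\xi$ is independent of $X$, and $\mathbb E\|\xi\|_2^2\le N\sigma^2$.

The covariance of the design is unknown, and the noise coordinates need not be independent or centered. The model of [20] has sub-Gaussian rows with $\lambda_-I\preceq\Sigma\preceq\lambda_+I$. After division by $\sqrt{\lambda_+}$ it satisfies Assumption 2.1, by the inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$.

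### 2.1 The estimator and its computation

We need two maps. The first is the SLOPE proximal map
$$\mathcal S_\tau(y)=\operatorname*{argmin}_x\Big\{\tfrac12\|y-x\|_2^2+\tau\sum_j\gamma_jx_j^*\Big\}.$$
It is $1$-Lipschitz in $\ell_2$ and is computable in $O(p\log(ep))$ operations [4].

The second estimates the mean of $Z_1,\dots,Z_n\in\mathbb R^p$. For each $s\in\{1,2,4,\dots\}$ with $s\le p$, put
$$Z_i^{(s)}=\begin{cases}Z_i,&s\le p^{3/4},\\ Z_i\,\mathbb 1\{\|Z_i\|_2^2\le n\sqrt p\},&s>p^{3/4},\end{cases}\qquad m^{(s)}=\frac1n\sum_{i=1}^n\big[Z_i^{(s)}\big]_{\sqrt n/\gamma_s}.$$
Let $Q_s=m^{(s)}+A\gamma_sn^{-1/2}[-1,1]^p$, where $A$ is a large absolute constant. Starting from the origin, project successively onto the cubes $Q_s$ in decreasing order of $s$. Call the result $\operatorname{Mean}(Z_i:i\le n)$. Combining confidence levels in this way is a form of Lepski's method, as used for scalar means in [8].

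Now fix $M\in(0,\infty]$ and a large integer $n_0=n_0(\kappa)\ge2$. Let $n_k=\lfloor N/(k(k+1))\rfloor-1$, and let $T$ be the number of $k\ge1$ with $n_k\ge n_0$. Shuffle the observations uniformly at random and set $b_{T+1}=0$. For $k=T,\dots,1$, take the next $n_k+1$ observations, label them $0,\dots,n_k$, and compute
$$r_i=Y_i-\langle X_i,b_{k+1}\rangle,\qquad v=6|r_0|/\kappa,$$
$$b_k=\Big[\mathcal S_{8Av/\sqrt{n_k}}\Big(b_{k+1}+v\operatorname{Mean}\big(X_i[r_i/v]_1:1\le i\le n_k\big)\Big)\Big]_M .\tag{2.1}$$
If $v=0$, set $b_k=b_{k+1}$. The estimator is $\widehat\beta=b_1$.

There are enough observations because $\sum_k1/(k(k+1))=1$. The total cost is $O(Np\log(ep))$ arithmetic operations.

### 2.2 Main result and proof

**Theorem 2.2 (Oracle inequality).** Under Assumption 2.1, inequality (1.2) holds for all $N,p\ge1$, $\sigma\ge0$, $M\in(0,\infty]$ and $\beta\in\mathbb R^p$ with $\|\beta\|_\infty\le M$. The constants depend only on $\kappa$.

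**Corollary 2.3.** Let $K$ be a symmetric body and $M=1/\|e_1\|_K$. For every $\beta\in K$,
$$\mathbb E\|\widehat\beta-\beta\|_2^2\le C\min_{1\le s\le p}\Big\{\operatorname{dist}^2(\beta,K^{(s)})+\frac{\sigma w_s}{\sqrt N}+\frac{w_s^2}{N}\Big\}.$$

#### 2.2.1 Control of the gradient error

**Lemma 2.4.** Let $Z_1,\dots,Z_n$ be independent, with $\mathbb E\langle Z_i,u\rangle^2\le\|u\|_2^2$ for all $u$. Put $\mu=n^{-1}\sum_i\mathbb EZ_i$ and $\zeta=\operatorname{Mean}(Z_i:i\le n)-\mu$. There is an event $E$ on which $\zeta^*\le4A\gamma/\sqrt n$, and
$$\mathbb P(E^c)\le(ep)^{-6},\qquad \mathbb E\big[p^2\|\zeta\|_\infty^2\mathbb 1_{E^c}\big]\le C/n .$$

*Proof.* Put $\ell=\log(ep)$. We first show that, for each level $s$,
$$\mathbb P\big((m^{(s)}-\mu)_s^*>A\gamma_s/\sqrt n\big)\le e^{-7\ell}.\tag{2.2}$$
Let $a=\sqrt n/\gamma_s$, $W_i=[Z_i^{(s)}]_a$ and $\Delta=\sqrt n\,(m^{(s)}-\mathbb Em^{(s)})$. Since $|W_{ij}-Z_{ij}^{(s)}|\le Z_{ij}^2/a$, clipping changes each coordinate of the mean by at most $\gamma_s/\sqrt n$. Also $\gamma_s\Delta_j=\sum_i(W_{ij}-\mathbb EW_{ij})/a$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ therefore gives
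$$\mathbb Ee^{\gamma_s|\Delta_j|}\le2e^{\gamma_s^2}.\tag{2.3}$$
If $s\le p^{3/4}$, then $\gamma_s^2\ge\ell/4$, and (2.2) follows from (2.3) by a union bound over $j$.

Suppose $s>p^{3/4}$. Each $Z_i$ is discarded with probability at most $\sqrt p/n$. By Cauchy–Schwarz, discarding moves its mean by at most $p^{1/4}/\sqrt n$ in $\ell_2$. Hence
$$\sqrt n\sum_{j\le s}(m^{(s)}-\mu)_j^*\le F+s\gamma_s+\sqrt s\,p^{1/4},\qquad F:=\sum_{j\le s}\Delta_j^* .$$
Jensen's inequality and (2.3) give $e^{\gamma_s\mathbb EF/s}\le2(p/s)e^{\gamma_s^2}\le e^{2\gamma_s^2}$, so $\mathbb EF\le2s\gamma_s$.

We use Talagrand's inequality in the form of [18]. If $F$ is the maximum absolute value of finitely many sums of centered functions of independent variables, with summands bounded by $B$ and each sum of variance at most $V$, then
$$\mathbb P\big(F>C(\mathbb EF+\sqrt{Vt}+Bt)\big)\le e^{-t}.$$
Here $F=\max_y|\langle\Delta,y\rangle|$, over $y\in\{0,\pm1\}^p$ with $s$ nonzero entries, and we may take $B=2\sqrt s\,p^{1/4}$. At most $\sqrt p\,\gamma_s^2$ coordinates of $Z_i^{(s)}$ are clipped, so
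$$\langle W_i-Z_i^{(s)},y\rangle^2\le\sqrt p\,\gamma_s^2\sum_jy_j^2Z_{ij}^2 .$$
We may thus take $V=4s\sqrt p\,\gamma_s^2$. Since $p^{1/4}\ell\le C\sqrt s$, the choice $t=7\ell$ proves (2.2).

Let $E$ be the event that none of the deviations in (2.2) occurs, so that $\mathbb P(E^c)\le e^{-6\ell}$. On $E$, at most $s-1$ coordinates of $\mu$ violate the constraints of $Q_s$. Consider a coordinate that violates none at the levels $s'\le s$. Its error is at most $2A\gamma_s/\sqrt n$ after the projection onto $Q_s$, and later projections cannot increase it. There are at most $2s-2$ other coordinates, so $\zeta^*_{2s-1}\le2A\gamma_s/\sqrt n$. Given $j$, take the largest level $s$ with $2s-1\le j$. Then $j<4s$, and (1.4) gives $\gamma_s\le2\gamma_j$. This proves the bound on $\zeta^*$.

Finally, the output lies in $Q_1$, so (2.3) with $s=1$ yields $\mathbb E\|\zeta\|_\infty^4\le C\ell^2/n^2$. The last assertion follows by Cauchy–Schwarz. ∎

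#### 2.2.2 A bound for the proximal step

**Lemma 2.5.** If $\zeta^*\le\tau\gamma/2$, then for every $\beta$ and every symmetric norm,
$$\|\mathcal S_\tau(\beta+\zeta)-\beta\|\le9\,\|\beta^*\wedge\tau\gamma\| .$$

*Proof.* Let $y=\beta+\zeta$ and $x=\mathcal S_\tau(y)$. The vector $y-x$ is a subgradient of the penalty, so $\sum_{i\le j}(y-x)_i^*\le\tau\sum_{i\le j}\gamma_i$. By (1.4), $\sum_{i\le j}\gamma_i\le\sqrt2\,j\gamma_j$. Together with the hypothesis on $\zeta$, this gives
$$(x-\beta)_j^*\le3\tau\gamma_j .$$

Put $z_j=\beta^*_{\lceil j/2\rceil}$. Then $y_j^*\le z_j+\zeta^*_{\lceil j/2\rceil}\le z_j+\tau\gamma_j$. By the rearrangement inequality, $x^*$ is the Euclidean projection of $y^*-\tau\gamma$ onto the cone of nonnegative nonincreasing vectors. The vector $x^*\wedge z$ lies in this cone and is at least as close to $y^*-\tau\gamma$. Hence $x^*\le z$, and
$$(x-\beta)^*_{3i-2}\le x^*_{2i-1}+\beta_i^*\le2\beta_i^* .$$
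The two displays show that $(x-\beta)_j^*\le3(\beta^*\wedge\tau\gamma)_{\lceil j/3\rceil}$. Split the indices $j$ by their residue modulo $3$ and apply the triangle inequality. ∎

#### 2.2.3 Contraction and the oracle inequality

*Proof of Theorem 2.2.* Let $R_k=\mathbb E\|b_k-\beta\|_2^2$. Fix a step $k$, and write $n=n_k$, $h=\beta-b_{k+1}$ and $D_i=\langle X_i,h\rangle$, so that $r_i=\xi_i+D_i$.

Condition on $\xi$, the shuffle, the earlier batches and $X_0$. Then $h$ and $v$ are fixed, and Lemma 2.4 applies to $Z_i=X_i[r_i/v]_1$. Since the rows are centered,
$$v\mu=\frac1n\sum_i\mathbb E\,X_i\big([\xi_i+D_i]_v-[\xi_i]_v\big)=Hh,\qquad H=\frac1n\sum_i\mathbb E\,q_iX_iX_i^\top,$$
where $q_i\in[0,1]$ is a difference quotient of $[\cdot]_v$. Thus $0\preceq H\preceq I$. If $v=0$, we take $H=0$ and $\zeta=0$.

The argument of $\mathcal S$ in (2.1) is $\beta-(h-Hh)+v\zeta$. Apply Lemma 2.5 with noise $v\zeta$ on $E$ and with noise $0$ on $E^c$. Both $\mathcal S$ and clipping are $1$-Lipschitz, so
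$$\|b_k-\beta\|_2\le\|h-Hh\|_2+9\Big\|\beta^*\wedge\frac{8Av\gamma}{\sqrt n}\Big\|_2+\big(vp\|\zeta\|_\infty\wedge2pM\big)\mathbb 1_{E^c}.\tag{2.4}$$

We show that the first term contracts on average. We have $\|h-Hh\|_2^2\le\|h\|_2^2-h^\top Hh$, and $h^\top Hh$ is the average of the nonnegative numbers $\mathbb ED_i([\xi_i+D_i]_v-[\xi_i]_v)$. If $v\ge|\xi_i|+\|h\|_2$, the $i$-th number is at least
$$\mathbb E|D_i|\big(|D_i|\wedge\|h\|_2\big)\ge\frac{\kappa\|h\|_2}{2}\Big(\mathbb E|D_i|-\frac{\kappa\|h\|_2}{2}\Big)\ge\frac{\kappa^2}{4}\|h\|_2^2 .$$

Next average over $X_0$. The bounds $\mathbb E|r_0|\ge|\xi_0|$ and $\mathbb E|r_0|\ge\kappa\|h\|_2-|\xi_0|$ give $\mathbb E|r_0|\ge\kappa(|\xi_0|+\|h\|_2)/3$. Also $\mathbb Er_0^2\le(|\xi_0|+\|h\|_2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\Big(|r_0|\ge\frac\kappa6\big(|\xi_0|+\|h\|_2\big)\Big)\ge\frac{\kappa^2}{36}.\tag{2.5}$$
Finally, the observation labelled $0$ is uniform within its batch. So the expected fraction of $i\in\{1,\dots,n\}$ with $|\xi_i|\le|\xi_0|$ is at least $1/2$. Altogether,
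$$\mathbb E\|h-Hh\|_2^2\le(1-\theta)R_{k+1},\qquad\theta=\kappa^4/288 .$$

For the other two terms, the shuffle gives $\mathbb E\xi_0^2\le\sigma^2$, and hence $\mathbb Ev^2\le C(\sigma^2+R_{k+1})$. By Lemma 2.4, the last term of (2.4) has second moment at most $C\min\{M^2,\sigma^2/n\}+CR_{k+1}/n$. By concavity and (1.4), for any $\varepsilon>0$ the middle term has second moment at most
$$C\sum_j\min\Big\{\beta_j^{*2},\frac{\sigma^2\gamma_j^2}{n}\Big\}+C\sum_{j:\phi(j)>\varepsilon n}\beta_j^{*2}+C\varepsilon R_{k+1}.$$

Square (2.4), using $(x+y)^2\le(1+\theta/2)x^2+(1+2/\theta)y^2$, and choose $\varepsilon$ and $1/n_0$ small in terms of $\kappa$. Let $\Psi$ be the sum of the first and third terms of (1.2). Since $n_k\ge N/(4k^2)$, we obtain
$$R_k\le\Big(1-\frac\theta4\Big)R_{k+1}+Ck^2\Psi+C\sum_j\beta_j^{*2}\,\mathbb 1\Big\{k^2>\frac{\varepsilon N}{4\phi(j)}\Big\}.$$
Iteration gives
$$R_1\le(1-\theta/4)^T\|\beta\|_2^2+C\Psi+C\sum_j\beta_j^{*2}e^{-c\sqrt{N/\phi(j)}} .$$
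Because $n_{T+1}<n_0$, we have $T+2\ge\sqrt{N/(n_0+1)}$. As $\phi(j)\ge1$, the last sum absorbs the first term. ∎

*Proof of Corollary 2.3.* Note that $K\subseteq[-M,M]^p$. Let $x\in K^{(s)}$ and $\tau=\sigma/\sqrt N$. Since $\|\beta^*-x^*\|_2\le\|\beta-x\|_2$, we may replace $\beta$ by $x$ on the right of (1.2), at the cost of a constant factor and the term $C\|\beta-x\|_2^2$.

Every symmetric body has Gaussian width at least $c\sup_x\sum_jx_j^*\gamma_j$, where the supremum is over the body [20, Lemma 2.5]. Hence $D:=\sum_jx_j^*\gamma_j\le Cw_s$. The first sum in (1.2) is at most $\tau D$. The second is at most
$$\frac CN\sum_jx_j^{*2}\phi(j)=\frac CN\sum_j(x_j^*\gamma_j)(jx_j^*\gamma_j)\le\frac{CD^2}{N}.$$
The third term is at most $\tau M\le C\tau w_s$, because $Me_1\in K^{(s)}$. ∎

## 3 Minimax Optimality

Fix a symmetric body $K$. Put $M=1/\|e_1\|_K$ and $a_K=\sqrt p/\|\mathbf 1\|_K$, where $\mathbf 1=(1,\dots,1)$. In all lower bounds $\xi\sim N(0,\sigma^2I)$, and $\check\beta$ denotes an arbitrary, possibly randomized, estimator.

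We write $\omega_2$ for $\omega$ under Euclidean loss. The function $\omega$ is nondecreasing and subadditive, and $\omega(a\tau)\le a\,\omega(\tau)$ for $a\ge1$. By (1.4),
$$\omega_2(\tau)^2\le2N\tau^2+t_K(N)^2 .\tag{3.1}$$
The first lemma, proved in the appendix, shows that convexity prevents $t_K$ from decaying quickly.

**Lemma 3.1.** Let $0<n\le m\le p/2$. Then:

1. $t_K(n)\le6(m/n)\,t_K(m)$;
2. $t_K(p/2)\le16a_K$;
3. some $x=x^*\in K$ satisfies $\|x\|_2=t_K(n)$ and $x\le t_K(n)\gamma/\sqrt n$.

Our first prior places one spike in each of several blocks. If $p\ge64$, let $J=\lfloor p/64\rfloor$ and take disjoint sets of coordinates $B_1,\dots,B_J$ of sizes $d_j=\lfloor\sqrt{p/j}\rfloor$. Then $d_j\ge8$ and $\sum_jd_j\le p/4$. If $p<64$, take $J=d_1=1$. In both cases $p\le128J$ and $\gamma_j^2\le8\log(2d_j)$.

For $x=x^*$, let $V(x)=\sum_{j\le J}V_j$, where the $V_j$ are independent and $V_j$ is uniform on $\{\pm x_je_i:i\in B_j\}$. Cutting $x$ into consecutive pieces of length at most $J$ shows that, in every symmetric norm,
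$$\|x\|/128\le\|V(x)\|\le\|x\| .\tag{3.2}$$

**Lemma 3.2.** Let $\beta=V(x)+U$, where $U$ is independent of $V(x)$ and vanishes on the blocks. Suppose that
$$I_j:=I\big(V_j\,;\,X,\ X(V_j+U)+\xi\big)\le\gamma_j^2/48\qquad\text{for all }j\le J .$$
Then $\mathbb E\|\check\beta-\beta\|\ge\|x\|/1024$ in every symmetric norm.

*Proof.* Fix $j$ with $x_j>0$ and put $m=2d_j$. By data processing, $I(V_j;\check\beta)\le I_j\le\frac16\log m$. By Fano's inequality, identifying $V_j$ with probability $3/4$ requires information at least
$$\operatorname{KL}\big(\operatorname{Ber}(3/4)\,\|\,\operatorname{Ber}(1/m)\big)>\tfrac16\log m .$$
The values of $V_j$ are $x_j$-separated in $\ell_\infty$, so $\mathbb E\max_{i\in B_j}|\check\beta_i-\beta_i|\ge x_j/8$. The norm of $\check\beta-\beta$ is at least the norm of the vector of these block maxima. Now apply Jensen's inequality and (3.2). ∎

Take $U=0$ and $x=z^*\wedge\sigma\gamma/(5\sqrt N)$ with $z\in K$. For $\sigma>0$, Assumption 2.1 gives $I_j\le Nx_j^2/(2\sigma^2)\le\gamma_j^2/50$. Hence, for every admissible design and all $N,p,\sigma$,
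$$\inf_{\check\beta}\sup_{\beta\in K}\mathbb E\|\check\beta-\beta\|\ge c\,\omega(\sigma/\sqrt N).\tag{3.3}$$

Low noise requires a second prior. Fix $\delta=21^{-6}$. The next lemma is a localized packing bound in the spirit of [12], and is proved in the appendix.

**Lemma 3.3.** Let $N\le p/2$. There are $\rho\ge c\,t_K(N)$ and a finite set $\mathcal C\subseteq K\cap\rho B_2^p$ such that $|\mathcal C|\ge\delta^{-5N/4}$ and distinct points of $\mathcal C$ are at Euclidean distance at least $10\delta\rho$. The set can be supported on any prescribed $\lceil3p/4\rceil$ coordinates.

Let $\Theta_0,\Theta_1,\dots$ be independent and uniform on $\mathcal C$, and define
$$U=\frac14\sum_{l\ge0}\delta^l\Theta_l\ \in\ \tfrac12K\cap\tfrac\rho2B_2^p .\tag{3.4}$$
Two sequences that first differ at index $l$ give points at distance at least $\frac14\delta^{l+1}\rho\,(10-\frac2{1-\delta})>\delta^{l+1}\rho$. In particular, an independent copy $U'$ satisfies
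$$\mathbb P\big(\|U-U'\|_2\le\delta^l\rho\big)\le\delta^{5Nl/4},\qquad l\ge0 .\tag{3.5}$$

**Lemma 3.4.** If $N\le p/2$, then $\inf_{\check\beta}\sup_{\beta\in K}\mathbb E\|\check\beta-\beta\|_2\ge c\,t_K(N)$ for every law of $X$ and every $\sigma\ge0$.

*Proof.* Take $\beta=U$ and condition on $X$. Let $G\sim N(0,I_N)$ be independent of $U$, and put $F(\varepsilon)=I(U;XU+\varepsilon G)$. The variable $\Theta_0$ is a function of $U$, and $U-\Theta_0/4$ is independent of $\Theta_0$ and distributed as $\delta U$. The chain rule gives
$$F(\varepsilon)=I(\Theta_0;XU+\varepsilon G)+F(\varepsilon/\delta).$$
Moreover $F(\varepsilon)\le\frac N2\log(1+\|X\|_{\rm op}^2\rho^2/\varepsilon^2)$. Telescoping, as $m\to\infty$,
$$\sum_{l=1}^mI(\Theta_0;XU+\delta^lG)\le F(\delta^m)\le mN\log(1/\delta)+O(1).$$
Mutual information is lower semicontinuous under weak convergence, so
$$I(\Theta_0;XU)\le N\log(1/\delta)\le\tfrac45\log|\mathcal C| .$$
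Noise cannot increase this information. By Fano's inequality, every decoder of $\Theta_0$ fails with probability at least $\frac15-\log2/\log|\mathcal C|\ge\frac1{10}$. An estimate within $\delta\rho/2$ of $U$ determines $\Theta_0$. Hence $\mathbb E\|\check\beta-U\|_2\ge\delta\rho/20$. ∎

For other losses we need more: $U$ must hide an additional spike as well as Gaussian noise of size $\rho$ would. The appendix proves this by bounding the Fisher information of $XU+\xi$.

**Lemma 3.5.** Let $X$ have independent $N(0,1)$ entries and let $112\le N\le p/2$. Let $U$ be given by (3.4), supported outside the blocks. Then $I_j\le CNx_j^2/\rho^2$ for every $j\le J$ and every $\sigma\ge0$.

We can now determine the minimax rates.

**Theorem 3.6 (Euclidean loss).** Let $N\le p/2$ and $\sigma\ge0$. For every symmetric body $K$ and every design satisfying Assumption 2.1,
$$c\,\omega_2(\tau_K)^2\le\inf_{\check\beta}\sup_{\beta\in K}\mathbb E\|\check\beta-\beta\|_2^2\le\sup_{\beta\in K}\mathbb E\|\widehat\beta-\beta\|_2^2\le C\,\omega_2(\tau_K)^2 .$$
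The lower bound is for Gaussian noise. The upper bound holds for all noise allowed by Assumption 2.1.

*Proof.* Subadditivity and (3.1) give $\omega_2(\tau_K)\le\omega_2(\sigma/\sqrt N)+\sqrt3\,t_K(N)$. The lower bound follows from (3.3) and Lemma 3.4.

For the upper bound, the first and third terms of (1.2) are each at most $\omega_2(\tau_K)^2$, the third because $Me_1\in K$. In the second term, group the indices with $k-1\le\sqrt{N/\phi(j)}<k$. By Lemma 3.1(1),
$$\sum_j\beta_j^{*2}e^{-c\sqrt{N/\phi(j)}}\le\sum_{k\ge1}e^{-c(k-1)}t_K(N/k^2)^2\le C\,t_K(N)^2 .\tag{3.6}$$
Finally, $t_K(N)\le\omega_2(\tau_K)$ by Lemma 3.1(3). ∎

**Remark 3.7.** Let $N>p/2$. Then $2\sqrt{N/\phi(j)}\ge\sqrt{N/p}+\sqrt{p/(2\phi(j))}$. By (3.6) at $p/2$ and Lemma 3.1(2), the second term of (1.2) is at most $Ca_K^2e^{-c\sqrt{N/p}}$. On the other hand, $\omega_2(\sigma/\sqrt N)^2\ge a_K^2\wedge(p\sigma^2/N)$. So by (3.3), $\widehat\beta$ remains minimax up to a constant whenever $\sigma\gtrsim a_Ke^{-c'\sqrt{N/p}}$, for a small $c'=c'(\kappa)$. Together with Theorem 3.6, this covers the regression regimes in which [19, 20] prove near-minimaxity.

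For general losses we add the following to Assumption 2.1:

- the rows have a common known covariance $\Sigma$, and $\mathbb E\langle X_i,u\rangle^4\le L^4\|u\|_2^4$ for a known $L$;
- the $\xi_i$ are independent with $\mathbb E\xi_i^2\le\sigma^2$, and $\sigma$ is known.

Let $C_1,C_2$ be large constants. If $N<C_2\log(ep)$, set $\widetilde\beta=0$. Otherwise take three disjoint subsamples of size $n=\lfloor N/3\rfloor$. Compute $b=\widehat\beta$ from the first, and put $r_i=Y_i-\langle X_i,b\rangle$. Let $\bar r$ be the average of $|r_i|$ over the second, and let $v=C_1(\sigma+\bar r)$. From the third, compute
$$\widetilde\beta=\Big[\mathcal S_{8Av/\sqrt n}\Big(b+v\operatorname{Mean}\big(\Sigma^{-1}X_ir_i/v:i\le n\big)\Big)\Big]_M ,$$
with $\widetilde\beta=b$ if $v=0$. This estimator does not depend on the loss.

**Theorem 3.8 (All symmetric losses).** Let $N\le p/2$ and $\sigma\ge0$. Under these assumptions, for every symmetric body $K$ and every symmetric norm,
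$$\sup_{\beta\in K}\mathbb E\|\widetilde\beta-\beta\|\le C\,\omega(\tau_K).$$
Conversely, for the standard Gaussian design,
$$\inf_{\check\beta}\sup_{\beta\in K}\mathbb E\|\check\beta-\beta\|\ge c\,\omega(\tau_K).$$
If $\sigma\ge t_K(N)$, the lower bound holds for every admissible design.

*Proof.* Normalize $\|e_1\|=1$, so that $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$ and $\omega(\tau_K)\ge M\wedge\tau_K$.

*Upper bound.* Suppose first that $N<C_2\log(ep)$. Then $\phi(j)>N/C_2$ for all $j$, so $\|\beta\|_2\le t_K(N/C_2)\le Ct_K(N)$. It follows that $\beta_j^*\le\|\beta\|_2\gamma_j/\sqrt{\phi(j)}\le C\tau_K\gamma_j$, and hence $\|\beta\|\le C\omega(\tau_K)$.

Otherwise put $h=\beta-b$. Theorem 3.6, (3.1) and Lemma 3.1(1) give $\mathbb E\|h\|_2^2\le CN\tau_K^2$, so $\mathbb Ev\le C\sqrt N\tau_K$. Given $\xi$ and the first subsample, the residuals in the second are independent and each satisfies (2.5). By Chernoff's bound, $\bar r\ge c\|h\|_2$ with probability at least $1-e^{-cN}$.

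Condition on the first two subsamples and suppose that this event holds. The vectors $Z_i=\Sigma^{-1}X_ir_i/v$ have mean $h/v$. Since $\Sigma\succeq\kappa^2I$, for $C_1$ large,
$$\mathbb E\langle Z_i,u\rangle^2\le C(\sigma^2+\|h\|_2^2)\|u\|_2^2/v^2\le\|u\|_2^2 .$$
So Lemma 2.4 applies, and the argument of $\mathcal S$ is $\beta+v\zeta$. Clipping does not increase any coordinate of the error. As in (2.4),
$$\|\widetilde\beta-\beta\|\le9\,\omega(8Av/\sqrt n)+\big(vp\|\zeta\|_\infty\wedge2pM\big)\mathbb 1_{E^c}.$$
Using $\omega(\tau)\le(1+\tau/\tau_K)\,\omega(\tau_K)$ and taking expectations,
$$\mathbb E\|\widetilde\beta-\beta\|\le C\omega(\tau_K)+C(M\wedge\tau_K)+2pMe^{-cN}.$$
For $C_2$ large, $pe^{-cN}\le e^{-cN/2}$. Lemma 3.1(1) gives $M\le t_K(1/2)\le12N^{3/2}\tau_K$. The last term is therefore at most $C(M\wedge\tau_K)$.

*Lower bound.* If $\sigma\ge t_K(N)$, use (3.3). In general, by (3.3) and subadditivity, it remains to prove the lower bound $c\,\omega(t_K(N)/\sqrt N)$ for the Gaussian design.

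If $p<224$, the loss is equivalent to the Euclidean norm up to absolute constants, and Lemma 3.4 with (3.1) suffices. Otherwise we may assume $N\ge112$. Indeed, raising $N$ to $112$ cannot increase the minimax risk, and it changes $t_K(N)/\sqrt N$ by a bounded factor.

For $z\in K$, take $x=\frac12z^*\wedge c\rho\gamma/\sqrt N$ with $c$ small. Then $V(x)+U\in K$, and Lemma 3.5 verifies the hypothesis of Lemma 3.2. Since $\rho\ge c\,t_K(N)$, taking the supremum over $z$ finishes the proof. ∎

For example, let $K=B_1^p$ and $\log(ep)\le N\le p/2$. Then $t_K(N)^2\asymp\log(ep/N)/N$, which is the noiseless squared Euclidean risk for every admissible design. For the standard Gaussian design, the minimax $\ell_\infty$ error is of order
$$1\wedge\Big(\sigma\sqrt{\frac{\log(ep)}{N}}+\frac{\sqrt{\log(ep)\log(ep/N)}}{N}\Big).$$

## 4 Discussion

Optimal estimation over a symmetric body does not require optimization over that body. Lemma 3.1 explains why a single pass suffices: over a convex set, the error from a small early batch is only polynomially larger than the optimal error, while later steps damp it geometrically.

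Some questions remain. For exactly sparse vectors and very small $\sigma$, the second term of (1.2) is not optimal, since the bounds of [2, 7] for sub-Gaussian designs have no such term. We do not determine the rate when $N>p/2$ and $\sigma$ is below the threshold in Remark 3.7. For non-Euclidean losses and $\sigma<t_K(N)$, we do not know whether the lower bound holds design by design. The use of $\Sigma$ in Theorem 3.8 is to be expected, since single coordinates are harder to estimate when the covariance is unknown [5]. Finally, we have not tried to make the constants practical.

## A Supplemental Proofs

*Proof of Lemma 3.1.* Let $i$ be the first index with $\phi(i)>n$.

(1) If $\phi(i)>m$, then $t_K(n)=t_K(m)$. Otherwise let $k\ge i$ be the last index with $\phi(k)\le m$. Then $2k\le p$, and $k/i\le4(m/n)^2$ by (1.4).

For $\beta\in K$, let $a$ be the average of $\beta_1^*,\dots,\beta_{2k}^*$. Averaging over permutations shows that $a(e_1+\dots+e_{2k})\in K$, so $ka^2\le t_K(m)^2$. For $j\le k$ we have $\beta_j^*\le2ka/j$. Hence
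$$\sum_{j=i}^k\beta_j^{*2}\le\frac{8k^2a^2}{i}\le32(m/n)^2\,t_K(m)^2 .$$
The indices $j>k$ contribute at most $t_K(m)^2$.

(2) If $\phi(j)>p/2$, then $j\ge p/16$ by (1.4). Averaging gives $\|\beta\|_1/p\le1/\|\mathbf 1\|_K$ for $\beta\in K$. Thus $\beta_j^*\le16/\|\mathbf 1\|_K$ for these $j$.

(3) Let $\beta$ attain $t_K(n)$, and put $y_j=\beta_j^*\wedge\beta_i^*$. Then $y\in K$ and $\|y\|_2\ge t_K(n)$. Moreover,
$$y_j^2\le\frac{\|y\|_2^2}{i\vee j}=\frac{\|y\|_2^2\,\gamma_{i\vee j}^2}{\phi(i\vee j)}\le\frac{\|y\|_2^2\,\gamma_j^2}{n}.$$
Take $x=t_K(n)\,y/\|y\|_2$. ∎

*Proof of Lemma 3.3.* Let $C_*\ge32$ be an absolute constant, chosen below. Permutation invariance lets us choose the supporting coordinates freely.

Suppose first that $C_*N>p/2$. Put $q=\lceil3p/4\rceil$, $a=1/\|\mathbf 1\|_K$ and $\rho=a\sqrt q$. The cube $[-a,a]^q$ lies in $K\cap\rho B_2^p$, and $\rho\ge c\,t_K(N)$ by Lemma 3.1(1)–(2). Since $\operatorname{vol}(B_2^q)\le(2\pi e/q)^{q/2}$, a ball of radius $10\delta\rho$ contains at most a fraction $(21\delta)^q=\delta^{5q/6}$ of the cube. A maximal $10\delta\rho$-separated subset therefore has at least $\delta^{-5q/6}\ge\delta^{-5N/4}$ points.

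Now suppose that $n:=C_*N\le p/2$, so that $p\ge64$. Take $x$ from Lemma 3.1(3), let $V=V(x)$, and let $\rho=\|V\|_2$, which is not random. By (3.2) and Lemma 3.1(1), $\rho\ge t_K(n)/128\ge c\,t_K(N)$.

For a small absolute $c_1$, independent of $C_*$, the number $\lambda=c_1n/\rho^2$ satisfies $\lambda x_j^2\le\frac12\log(2d_j)$ for all $j\le J$. Fix a possible value $z$ of $V$, and let $\eta_j$ indicate that $V$ and $z$ have the same position and sign in $B_j$. Then $\langle V,z\rangle\le\sum_jx_j^2\eta_j$, and
$$\mathbb Ee^{\lambda x_j^2\eta_j}\le1+\frac{\lambda x_j^2}{\sqrt{2d_j}}\le e^{\lambda x_j^2/4}.$$
Consequently,
$$\mathbb P(\|V-z\|_2<\rho)=\mathbb P(\langle V,z\rangle>\rho^2/2)\le e^{-c_1n/4}.$$
A maximal $\rho$-separated set of values of $V$ thus has at least $e^{c_1C_*N/4}$ points. This exceeds $\delta^{-5N/4}$ when $C_*$ is large. ∎

*Proof of Lemma 3.5.* Rescale so that $\rho=1$. It suffices to treat $0<\sigma\le1$ with a uniform constant. The case $\sigma=0$ then follows by lower semicontinuity, and the case $\sigma>1$ by data processing.

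*Step 1: the posterior remains spread out.* Let $\Pi$ be the law of $U$. Let $\nu$ be its posterior given $N-1$ observations $(g_i,\langle g_i,U\rangle+\xi_i)$, with $g_i$ standard Gaussian. We claim that
$$\mathbb E\iint\|u-u'\|_2^{-7}\,d\nu(u)\,d\nu(u')\le C .\tag{A.1}$$

Let $Q$ be the law under which the responses are i.i.d. $N(0,4)$ and independent of the covariates. Let $\Lambda_u$ be the likelihood ratio of the parameter $u$ with respect to $Q$. Writing $\varphi_a$ for the $N(0,a)$ density, we have
$$\varphi_{\sigma^2}(y-\langle g,u\rangle)\,\varphi_{\sigma^2}(y-\langle g,u'\rangle)=\varphi_{2\sigma^2}(\langle g,u-u'\rangle)\,\varphi_{\sigma^2/2}\big(y-\langle g,\tfrac{u+u'}2\rangle\big).$$
Multiply by the density of $g$. The result is $(2\pi(2\sigma^2+\|u-u'\|_2^2))^{-1/2}$ times a centered Gaussian probability density in $(g,y)$. Under this density $\operatorname{Cov}(g)\preceq I$, so $\operatorname{Var}(y)\le1$ and $\mathbb E[1/\varphi_4(y)]\le\sqrt{32\pi/3}$. Taking the product over the observations and using $\|u-u'\|_2\le1$,
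$$\mathbb E_Q\Lambda_u\Lambda_{u'}\le(3/\|u-u'\|_2)^N .$$

Put $\bar\Lambda=\int\Lambda_u\,d\Pi(u)$. The data have law $\bar\Lambda\,Q$, and $d\nu=\Lambda_u\,d\Pi/\bar\Lambda$. Let $\psi(u,u')=\|u-u'\|_2^{-7}\,\mathbb 1\{\|u-u'\|_2\le\delta^{17}\}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\iint\psi\,d\nu\,d\nu=\mathbb E_Q\,\bar\Lambda^{-1}\!\iint\psi\,\Lambda_u\Lambda_{u'}\,d\Pi\,d\Pi\le\Big(\iint\psi^2\,\mathbb E_Q\Lambda_u\Lambda_{u'}\,d\Pi\,d\Pi\Big)^{1/2}.$$
By (3.5) and $N+14\le9N/8$, the last integral is at most
$$\sum_{l\ge17}3^N\delta^{-(l+1)(N+14)}\delta^{5Nl/4}\le\sum_{l\ge17}\big(3\delta^{(l-9)/8}\big)^N\le1 .$$
Pairs at distance greater than $\delta^{17}$ contribute at most $\delta^{-119}$. This proves (A.1).

*Step 2: a fresh projection has bounded Fisher information.* This step uses the energy method for projections of measures [17, 21] and a local form of Glaeser's inequality [13]; see [3] for related bounds.

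Let $g$ be a fresh standard Gaussian vector. Given $(\nu,g)$, let $f$ be the density of $\langle g,u\rangle+\sigma G_0$, where $u\sim\nu$ and $G_0\sim N(0,1)$ are independent. Write $\mathcal J(f)=\int f'^2/f$ and $m(y)=\sup_{|z-y|\le1}|f''(z)|$.

Since $f>0$, Taylor's formula gives $|f'|\le f/a+am/2$ for $0<a\le1$. The choice $a=\sqrt{f/(f+m)}$ yields $f'^2/f\le\frac94(f+m)$. Also $m(y)\le\int_{y-1}^{y+1}(|f''|+|f'''|)$. Hence
$$\mathcal J(f)\le C\big(1+\|f''\|_{L^1}+\|f'''\|_{L^1}\big).$$
Let $\chi(t)=\int e^{\mathrm it\langle g,u\rangle}d\nu(u)$, so that $f$ has characteristic function $\chi(t)e^{-\sigma^2t^2/2}$. The bound $\|F\|_{L^1}^2\le\pi\int(1+y^2)F(y)^2dy$ and Plancherel's theorem give
$$\mathcal J(f)\le C+C\int(1+t^6)\big(|\chi(t)|^2+|\chi'(t)|^2\big)\,dt .$$
With $w=u-u'$, Gaussian integration gives
$$\mathbb E_g|\chi(t)|^2=\iint e^{-t^2\|w\|_2^2/2}\,d\nu\,d\nu,$$
$$\mathbb E_g|\chi'(t)|^2=\iint\big(\langle u,u'\rangle-t^2\langle u,w\rangle\langle u',w\rangle\big)e^{-t^2\|w\|_2^2/2}\,d\nu\,d\nu .$$
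The vectors $u,u',w$ have norm at most $1$. Integrating in $t$ shows that $\mathbb E_g\mathcal J(f)\le C\iint\|w\|_2^{-7}d\nu\,d\nu$. By (A.1), $\mathbb E\mathcal J(f)\le C$.

*Step 3: the information carried by a spike.* Let $X^\circ$ consist of the columns of $X$ outside the blocks, and put $S=XU+\xi$. Given $X^\circ$, the trace of the Fisher information matrix of $S$ is the sum over $i$ of the expected Fisher information of $S_i$ given the other coordinates. The posterior of $U$ given $X^\circ$ and those coordinates does not involve row $i$. Step 2 therefore applies to each term, and the expected trace is at most $CN$.

The vector $XV_j$ has law $N(0,x_j^2I_N)$ and is independent of $(S,X^\circ)$. Let $\mathsf H$ denote differential entropy and let $G\sim N(0,I_N)$ be independent of everything else. Since conditioning reduces entropy,
$$I_j=\mathsf H(S+XV_j\mid X)-\mathsf H(S\mid X)\le\mathsf H(S+x_jG\mid X^\circ)-\mathsf H(S\mid X^\circ).$$
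By de Bruijn's identity, the derivative of $\mathsf H(S+\sqrt t\,G\mid X^\circ)$ in $t$ is half the expected trace of the Fisher information of $S+\sqrt t\,G$ given $X^\circ$. Convolution does not increase Fisher information, so this derivative is at most $CN$. Integrating over $0\le t\le x_j^2$ gives $I_j\le CNx_j^2$. ∎
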